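\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qout}{q_{\mathrm{out}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\risk}{\mathrm{risk}}

\title{Instance-Optimal Query Complexity for\\ Endpoint Statistics of Random Walks on Multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PageRank and single-pair Personalized PageRank were recently shown to have instance-optimal estimators. We show that, for query complexity, this phenomenon is general.

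Take $c$ forward random walks of length at most $K$. Each starts at a given vertex, at a hidden uniformly random vertex, or where an earlier walk ended. Take \emph{any} nonnegative payoff that depends on their lengths and endpoints. We give one algorithm that estimates the expected payoff within a factor $1\pm\eps$. For constant $c$ and $\eps$ and polylogarithmic $K$, its expected number of queries on \emph{every} directed multigraph is within a polylogarithmic factor of that of any correct algorithm, even one designed for that multigraph. Applications include heat kernel scores, collision probabilities, moments of the PageRank vector, and SimRank.

For discounted walks, endpoint payoffs in $[0,1]$ and an inverse-polynomial additive threshold, we prove the same on every sparse simple graph, against algorithms that need only be correct on simple graphs. For walks of fixed length, that extension is false.
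\end{abstract}

\section{Introduction}

Many scores used in network analysis are expectations over a few random walks. PageRank~\cite{PBMW} and heat kernel scores~\cite{Chung} ask where one walk ends. SimRank~\cite{JW} and the collision probabilities used in expansion testing~\cite{GR} ask whether two walks meet. On a large graph we want to estimate such a score while reading as little of the graph as possible.

Thorup and Wang~\cite{TW} proved that, for PageRank, the bidirectional estimator of~\cite{LBG} can be made nearly the best algorithm on each individual input. Their result covers all multigraphs and a class of simple graphs that contains the sparse ones. Bertram, Jensen, Thorup, Wang and Yan~\cite{BJTWY} showed that this estimator loses the property for single-pair Personalized PageRank (PPR), and designed a new one that regains it. Does each score need its own algorithm, and should we expect an instance-optimal algorithm to exist at all? We give a single algorithm for a broad class of scores, including nonlinear ones.

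\paragraph{Problem formulation.}
Let $G$ be a directed multigraph on $V=\{1,\dots,n\}$, $n\ge2$, with $m$ edges. Let $P(u,v)$ be the fraction of the out-edges of $u$ that lead to $v$. The row of a vertex with no out-edges is zero. We represent a uniformly random start by an extra state $*$, and put
\[
V_*=V\cup\{*\},\qquad P(*,v)=\frac1n\sum_{u\in V}P(u,v),\qquad P(\cdot,*)=0 .
\]
A \emph{walk statistic} of order $c\ge1$ and horizon $K\ge1$ is a function
\begin{equation}\label{eq:Z}
Z(G)=\sum_{\ell\in\{0,\dots,K\}^c}\ \sum_{v\in V_*^c} f(\ell,v)\prod_{i=1}^cP^{\ell_i}(o_i,v_i).
\end{equation}
Each start $o_i$ is either a fixed element of $V_*$ or the endpoint $v_j$ of a fixed earlier walk $j<i$. The payoff $f\ge0$ is known to the algorithm and does not depend on $G$. It is otherwise arbitrary. Random lengths are handled by multiplying their probabilities into $f$. The task is to estimate $Z(G)$ with small relative error, using degree and neighbor queries.

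For a constant $\alpha\in(0,1)$, let $\pi=\sum_{\ell\ge0}\alpha(1-\alpha)^\ell P^\ell$. Then $\pi(s,t)$ is the PPR of $t$ with respect to $s$, and the PageRank of $t$ is $\pi(t)=\pi(*,t)+\pi(*,*)/n$.

\subsection{Instance-Optimality}

Fix any constant $\rho\ge2$. An algorithm is \emph{good} if, on every multigraph, it returns $Z(G)$ within a factor $\rho$ with probability at least $2/3$. Let $\OPT(G)$ be one plus the infimum, over good algorithms, of the expected number of queries on $G$. Define $\OPT_{\rm simple}(G)$ in the same way, with correctness required only on simple graphs.

The infimum is taken separately for each $G$. It includes \emph{instance-smart} algorithms, which know $G$ and $Z(G)$ in advance and only have to check that the input does not call for a different answer. An algorithm is \emph{instance-optimal}~\cite{FLN} on $G$ if it matches this benchmark up to a polylogarithmic factor.

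\subsection{Our Contribution: Instance-Optimality for Walk Statistics}

\begin{theorem}\label{thm:main}
For every walk statistic $Z$ of order $c$ and horizon $K$ and every $\eps\in(0,1)$, there is an algorithm with the following guarantee. On every directed multigraph $G$, it returns $(1\pm\eps)Z(G)$ with probability at least $2/3$, and its expected number of queries is at most
\[
(2cK)^{O(c)}\,\eps^{-2}\log^2(n+m)\cdot\OPT(G).
\]
\end{theorem}

Here are some of the scores covered.
\begin{center}
\begin{tabular}{lll}
\toprule
Score & Formula & Order\\
\midrule
Transition probability & $P^\ell(s,t)$ & 1\\
PageRank, PPR, heat kernel & $\pi(t)$,\quad $\pi(s,t)$,\quad $e^{P-I}(s,t)$ & 1\\
Collision probability & $\sum_vP^\ell(s,v)P^\ell(s',v)$ & 2\\
Kernel similarity of PPR vectors & $\sum_{v,v'}f(v,v')\pi(s,v)\pi(s',v')$,\quad $0\le f\le1$ & 2\\
Return probability near $s$ & $\sum_v\pi(s,v)P^\ell(v,v)$ & 2\\
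Moments of PageRank & $\sum_v\pi(v)^c$ & $c$\\
\bottomrule
\end{tabular}
\end{center}
For scores with unbounded walk lengths we use the customary threshold $\delta\in(0,1]$. That is, we estimate the score plus $\delta$, and cut such walks off after $O(\log(2/\eps\delta))$ steps. For PageRank, $\delta=\alpha/n$ loses nothing. SimRank depends on more than the endpoints, but it follows too (Corollary~\ref{cor:simrank}).

On simple graphs a competitor is stronger, since it may rely on the absence of parallel edges. We can still match it for all constant-order \emph{discounted statistics}
\begin{equation}\label{eq:Y}
Y(G)=\delta+\sum_{v\in V_*^c}f(v)\prod_{i=1}^c\pi(o_i,v_i),\qquad f:V_*^c\to[0,1].
\end{equation}

\begin{theorem}\label{thm:simple}
Let $c$ and $\alpha$ be constants. For every discounted statistic $Y$ and $\eps\in(0,1)$, there is an algorithm that returns $(1\pm\eps)Y(G)$ with probability at least $2/3$. On every simple graph $G$, with $d=\max\{1,\lceil m/n\rceil\}$, its expected number of queries is
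\[
O\Big(\big(2d\log(2/\eps\delta)\big)^{O(c)}\,\eps^{-2}\log^2n\Big)\cdot\OPT_{\rm simple}(G).
\]
The algorithm does not need to know $m$.
\end{theorem}

For constant $\eps$ and $\delta\ge n^{-O(1)}$, the ratio is polylogarithmic on all graphs with $\widetilde O(n)$ edges. Theorem~\ref{thm:simple} cannot be extended to all walk statistics: Section~\ref{sec:smart} gives a gap of $\Omega(n)$ for one step of one walk.

\paragraph{Scope.}
Walks follow out-edges only, and the payoff sees neither degrees nor the name of a uniformly random start. We bound queries, and our algorithm performs exhaustive computation between them. A general version for running time faces a barrier. One walk statistic of order $4$ is positive exactly when $G$ has a directed triangle, and a competitor that stores $G$ can compare it with the input in linear time. Such a version would therefore detect triangles in near-linear time.

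\subsection{Other Related Work}

The closest results are~\cite{TW} and~\cite{BJTWY}. Each treats one score of order $1$, and for that score gives more than we do. Both bound running time, \cite{TW} covers many dense simple graphs, and \cite{BJTWY} allows $\delta=0$. What is new here is that the payoff is arbitrary and that several walks may interact.

Bidirectional estimators for transition probabilities and heat kernels appear in~\cite{BL,BPP}. Tight worst-case and average-case bounds for PageRank and PPR are in~\cite{WWWY,BJTWY25}. Multigraphs also play a special role in the instance-optimality of bidirectional Dijkstra~\cite{HHRTT,BJTWYd}. Outside graph exploration, instance-wise guarantees are known for means~\cite{DKLR} and collision norms~\cite{Adar} from independent samples, and for join sizes relative to a certificate~\cite{AIMPS}.

\subsection{Techniques: Instance Complexity Analysis}

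A \emph{plan} $q$ gives a sampling budget to each adjacency list, and $|q|$ is the total budget. An \emph{attack} replaces parts of the walks by planted edges that the plan would probably miss. The \emph{risk} of $q$ is the largest payoff that an attack could add. Section~\ref{sec:prelim} makes these notions precise. We show that the instance complexity is
\begin{equation}\label{eq:T}
T^*=\min_q\ |q|\cdot\max\{1,\ \risk(q)/Z(G)\},
\end{equation}
with $0/0=0$ and $x/0=\infty$ for $x>0$.

For the lower bound, we turn the query probabilities of a good algorithm into a plan, and realize every attack on that plan by an actual graph. This builds on the planting and subdivision arguments of~\cite{TW}.

For the upper bound, the risk of a plan controls the variance of sampling according to it. The difficulty is to find a good plan. Where one walk must be sampled carefully depends on where the others go, which is also unknown. We break this circle with the following fact: \emph{the variance in estimating the gain of an attack is controlled by the gains of attacks that replace more steps}. Attacks that replace every step can be evaluated exactly. Once the plan defends against them, attacks with one real step can be estimated, and so on.

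Controlling a polynomial through its partial derivatives is familiar from Hoeffding~\cite{Hoeffding} and Kim and Vu~\cite{KV}. At each level we raise the budgets of all lists involved in the worst attack, in the manner of the classical approximation for covering problems~\cite{BE}.

\subsection{Intuition for $T^*$}

For PageRank, our $T^*$ recovers the trade-off of~\cite{TW}. Read the entire in-list of each $v$ with $\pi(v,t)\ge r$, at a total cost $T_r$. A planted path can now only end at a vertex with $\pi(v,t)<r$. Give the out-list of each $u$ a budget of about $\pi(*,u)\,r/\pi(t)$. A planted path can now divert only $O(\pi(t)/r)$ probability. The risk is $O(\pi(t))$, and the plan has size $O(T_r+r/\pi(t))$.

With two walks there are more attacks. One walk may be diverted toward the likely endpoints of the other, or both may be diverted to a vertex that neither visits. The minimum in~\eqref{eq:T} balances all of these at once.

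\section{Preliminaries}\label{sec:prelim}

\paragraph{Query model.}
We use the adjacency-list model, as in~\cite{TW}. The algorithm knows $n$. For any vertex, it may ask for the in-degree, the out-degree, or the $i$-th entry of the in-list or out-list. Lists are in arbitrary order, parallel edges are listed separately, and loops are allowed. Our constructions never create a vertex of out-degree zero, so the results also hold if such inputs are excluded. Throughout, $k=cK$.

\paragraph{Patterns.}
Fix $\ell$ in~\eqref{eq:Z}. A walk of length zero ends where it starts, so we substitute it away. Draw each remaining walk as a directed path, called a \emph{leg}, with $\ell_i$ arcs, called \emph{steps}. A leg begins at the last node of an earlier leg if the walk starts there. Otherwise it begins at a \emph{root} of its own. The resulting forest $H$ is a \emph{pattern}. There are $(K+1)^c$ patterns, each with at most $k$ steps. Roots and last nodes of legs are \emph{marked}.

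A \emph{labeling} $\phi$ maps the roots to a set $S$ and all other nodes to $V$. Write $\phi(e)$ for the pair of labels on a step $e$. Then
\[
Z(G)=\sum_H\sum_\phi F_H(\phi)\prod_{e\in H}P(\phi(e)),
\]
where $F_H\ge0$ is known and depends only on the labels of marked nodes. We use two forms of this expansion.
\begin{itemize}
\item In the \emph{local form}, $S$ consists of $*$ and the fixed starts. The weight $F_H$ is $f$ times the indicator that each root has its prescribed label.
\item In the \emph{global form}, $S=V$. A root prescribed to be $*$ instead ranges over $V$ and contributes a factor $1/n$ to $F_H$. No label is $*$.
\end{itemize}
The global form is for instances on which a competitor can afford to visit every vertex.

\paragraph{Plans.}
A plan $q$ consists of a form and nonnegative integer budgets $\qout(u)$ for $u\in V\cup S$ and $\qin(v)$ for $v\in V$. Their sum is $|q|$. A state $u$ is \emph{checked} if $\qout(u)\ge1$, and all states in $S$ must be checked. A list is \emph{exhausted} if its budget exceeds its length. The state $*$ is never exhausted. Put
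\[
a(u)=\begin{cases}0&\text{if the out-list of $u$ is exhausted,}\\ 1/\max\{1,\qout(u)\}&\text{otherwise,}\end{cases}
\]
\[
b(v)=\begin{cases}0&\text{if the in-list of $v$ is exhausted,}\\ \infty&\text{if }\qin(v)=0,\\ \din(v)/\qin(v)&\text{otherwise.}\end{cases}
\]
Informally, an adversary can divert a fraction $a(u)$ of the out-edges of $u$ and can take over $b(v)$ in-edges of $v$. Note that $b(v)>0$ implies $b(v)\ge1$.

Let $D(*)=n$. For $u\in V$, let $D(u)=\max\{1,\dout(u)\}$ if $u$ is checked, and $D(u)=1$ otherwise. Define the \emph{widths}
\[
w_1(u,v)=\min\{a(u),\,b(v)/D(u)\},\qquad w_2(u,v)=a(u)\cdot\mathbf 1[b(v)>0].
\]
We have $w_1\le w_2\le1$. For fixed $G$, both widths depend only on $\qout(u)$ and $\qin(v)$, and are nonincreasing in each. Computing them requires only the lengths of lists with positive budget.

\paragraph{Attacks.}
A \emph{hole} is a nonempty subpath of a leg. It is \emph{short} if it has one step, and \emph{long} otherwise. An attack $A$ consists of a pattern $H$, a set of holes, and a label for each node that begins or ends a hole. In the local form there is at most one hole per leg. In the global form there may be any number of holes, but all are short. The \emph{level} of $A$ is the number of steps in its holes. The other steps are \emph{real}.

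A hole with labels $(u,v)$ has width $w_1(u,v)$ if it is short and $w_2(u,v)$ if it is long. Let $w_q(A)$ be the product of these widths. The \emph{remainder} and the \emph{gain} of $A$ are
\[
R_A(P)=\sum_\phi F_H(\phi)\prod_{e\text{ real}}P(\phi(e)),\qquad g_q(A)=w_q(A)\,R_A(P).
\]
Here $\phi$ labels all nodes except the inner nodes of holes, and agrees with the labels of $A$. The remainders of the attacks of level $0$ sum to $Z(G)$.

Let $\risk(q)$ be the largest gain of an attack of positive level. This completes the definition~\eqref{eq:T}, in which $q$ ranges over plans of both forms. The global plan that exhausts all out-lists has risk zero, so $1\le T^*\le n+m$.

\paragraph{Paper organization.}
Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two halves of Theorem~\ref{thm:main}. Section~\ref{sec:smart} gives the counterexample for simple graphs, and Section~\ref{sec:simple} proves Theorem~\ref{thm:simple}.

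\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every walk statistic and every multigraph $G$, we have $T^*\le(2cK)^{O(c)}\OPT(G)$.
\end{theorem}

\subsection{Equivalent Graphs}\label{sec:equiv}

Fix a good algorithm that makes at most $Q=\lceil\OPT(G)\rceil$ queries on $G$ in expectation. For a vertex $x$, let $p(x)$ be the probability that $x$ occurs in a query or as a returned neighbor. Identify each edge with one out-list position and one in-list position, and let $p(e)$ be the probability that either is read. Extend $p$ additively to sets and lists. Then $p(V)\le2Q$ and $p(E)\le Q$.

\begin{lemma}\label{lem:equiv}
Let $U\subseteq V$ and $X\subseteq E$ satisfy $p(U)+p(X)<1/3$. Obtain $G^+$ from $G$ by deleting edges that lie in $X$ or touch $U$, and inserting any edges, so that all vertices outside $U$ keep both degrees. Then $Z(G^+)\le\rho^2Z(G)$.
\end{lemma}
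\begin{proof}
In the lists of vertices outside $U$, put the new edges in the vacated positions. Run the algorithm on both graphs with the same random bits. The runs coincide unless the run on $G$ meets $U$ or reads an edge of $X$. With positive probability they coincide and both are correct. One number is then within a factor $\rho$ of both values.
\end{proof}

\subsection{The Plan of a Good Algorithm}

Let $\kappa=250k^4$. To \emph{fund} a list $L$ is to give it the budget $\lceil\kappa(1+p(L))\rceil$. Unfunded lists have budget zero.

If $\kappa Q>n$, use the global form and fund all lists. Then $|q|=O(\kappa n+\kappa Q)=O(\kappa^2Q)$.

If $\kappa Q\le n$, use the local form and set $\qout(*)=\kappa Q$. Fund both lists of each vertex with $p(x)>1/\kappa$. There are at most $2\kappa Q$ such vertices, so this costs $O(\kappa^2Q)$. Then fund the out-list of each vertex that is in $S$ or appears in an exhausted in-list. There are $O(\kappa^2Q)$ of these, so $|q|=O(\kappa^3Q)$.

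In both cases, a vertex with an unfunded list has $p(x)\le1/\kappa$.

\subsection{Constructing $G^+$}

Fix an attack $A$ of positive level and positive gain. For a hole with labels $(u,v)$ and width $w$, put $r=\lceil wD(u)\rceil$. Put $r'=r$ if the hole is short, and $r'=1$ if it is long. Since $w>0$, we have $a(u)D(u)\ge1$ and $b(v)\ge1$. Hence $wD(u)\ge1$, and
\begin{equation}\label{eq:r}
r\le2a(u)D(u),\qquad r'\le2b(v).
\end{equation}
We build $G^+$ at random. The first two stages are empty in the global form.

\begin{enumerate}
\item \emph{Resetting.} Call a vertex $u$ \emph{reset} if it is unchecked and is the first label of a hole. Delete its out-edges. If it had any, insert $4k^2$ edges from $u$ to independent samples of $P(u,\cdot)$.

\item \emph{Spare vertices.} Choose distinct \emph{spare} vertices uniformly among those that are neither labels of $A$ nor heads sampled in stage 1. We take one \emph{dump}, one vertex for each inner node of a hole, and $r$ vertices for each hole that begins at $*$. Delete their out-edges.

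\item \emph{Planting.} Each node of a hole now corresponds to a label or a spare vertex. For the first step of the hole, insert $r$ parallel edges. If the first label is $*$, these edges leave the $r$ spare vertices of the hole instead, one from each. For every later step, insert one edge.

\item \emph{Making room.} Each hole requests $r$ edges from the out-list of $u$ (if $u\ne*$) and $r'$ edges from the in-list of $v$. Each edge inserted in stage 1 requests one edge from the in-list of its head. Requests to unfunded lists are dropped. From every funded list, choose a uniformly random set of original edges whose size is the total requested. Delete the union $X$ of these sets.

\item \emph{Repair.} In the global form, no degree now exceeds its value in $G$, and the total in-deficit equals the total out-deficit. Insert edges that match the deficits arbitrarily. In the local form, use edges from the dump to fill the in-deficits of all non-spare vertices. Use edges to the dump to fill the out-deficits of all vertices that are neither spare nor reset. Give the dump a loop.
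\end{enumerate}

There are at most $2k+4ck^2\le6k^3$ requests. None is made to an exhausted list. For holes, this is because their widths are positive. For stage 1, it is because an unchecked vertex appears in no exhausted in-list. By~\eqref{eq:r}, a request to a funded list $L$ asks for at most a fraction $2/(\kappa(1+p(L)))$ of it. So stage 4 is feasible.

Let $U$ consist of the spare vertices and the owners of lists whose requests were dropped. It contains every reset vertex. Thus every deleted edge lies in $X$ or touches $U$, and vertices outside $U$ keep both degrees. Also, every vertex that is neither spare nor reset keeps its out-degree.

\begin{lemma}\label{lem:survive}
Condition on any outcome of stage 1, and fix at most $k$ edges of $G$. With probability at least $1/2$, we have $p(U)+p(X)<1/3$, and none of the fixed edges lies in $X$ or has a spare tail.
\end{lemma}
\begin{proof}
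Summing over requests, each edge lies in $X$ with probability at most $12k^3/\kappa$, and $\E[p(X)]\le12k^3/\kappa$. The dropped requests contribute at most $6k^3/\kappa$ to $p(U)$.

In the local form there are at most $1+k+2cn/(\kappa Q)\le4kn/(\kappa Q)$ spare vertices, chosen from at least $n/2$ candidates. Each vertex is therefore spare with probability at most $8k/(\kappa Q)$. The spare vertices contribute at most $16k/\kappa$ to $\E[p(U)]$.

So $\E[p(U)+p(X)]\le34k^3/\kappa$. By Markov's inequality and a union bound, the event fails with probability at most $(102k^3+20k^4)/\kappa<1/2$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:lower}}

Let $P^+$ be the transition matrix of $G^+$, and let $I$ be the indicator of $p(U)+p(X)<1/3$. We claim that for any $j\le k$ pairs of vertices,
\begin{equation}\label{eq:monomial}
\E\Big[I\prod_{i=1}^jP^+(x_i,y_i)\Big]\ge\frac14\prod_{i=1}^jP(x_i,y_i).
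\end{equation}
Condition on stage 1, and consider the factors whose tail $x_i$ is not reset. Expand their product as a sum over tuples of parallel edges of $G$. By Lemma~\ref{lem:survive}, each tuple keeps its weight and has $I=1$ with probability at least $1/2$.

A factor with a reset tail is at least $N(x_i,y_i)/(4k^2+k)$, where $N(x,y)$ counts the samples of $x$ equal to $y$. Expand the product of these counts, and keep only the terms that use distinct samples. In expectation, each such factor then retains a fraction at least $(4k^2-k)/(4k^2+k)\ge1-1/(2k)$ of its value in $G$. Since $(1-1/(2k))^k\ge1/2$, this proves~\eqref{eq:monomial}.

After expanding each $P(*,v)$ as an average, $R_A(P)$ is a nonnegative combination of such monomials. So some outcome has $I=1$ and $R_A(P^+)\ge R_A(P)/4$. Fix that outcome.

Consider a hole with labels $(u,v)$. If $u$ is checked, which includes $u=*$, a walk in $G^+$ follows the planted route with probability at least $r/D(u)\ge w$. If $u$ is reset, it does so with probability at least $1/(5k^2)\ge w/(5k^2)$. At most $c$ holes are of the second kind. Since $F_H$ ignores the inner nodes of holes,
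\[
Z(G^+)\ge(5k^2)^{-c}\,w_q(A)\,R_A(P^+)\ge\frac{g_q(A)}{4(5k^2)^c}.
\]
Lemma~\ref{lem:equiv} now gives $\risk(q)\le4\rho^2(5k^2)^cZ(G)$. Together with $|q|=O(\kappa^3Q)$, this proves the theorem.\qed

\section{Upper Bounds}\label{sec:upper}

A \emph{refinement} $Z'$ of $Z$ is obtained by replacing the payoff with any known function of the entire walks that lies between $0$ and $f$.

\begin{theorem}\label{thm:upper}
There is an algorithm that estimates $Z(G)$ within $\pm\eps Z(G)$ with probability at least $2/3$, using $(2K)^{O(c)}\eps^{-2}\,T^*\log^2(n+m)$ queries in expectation. The same run estimates a given refinement $Z'(G)$ within $\pm\eps Z(G)$.
\end{theorem}

\subsection{Sampling According to a Plan}

A plan is \emph{complete} if every vertex in an exhausted in-list is checked. To \emph{complete} a plan, read these lists and raise $\qout$ from $0$ to $1$ where needed. In a complete plan,
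\begin{equation}\label{eq:complete}
u\text{ unchecked and }P(u,v)>0\quad\Longrightarrow\quad w_1(u,v)=1 .
\end{equation}

Given a complete plan, we define a random matrix $\hat P$ by inverse-probability weighting. The \emph{rate} of a nonempty list is $\min\{1,\text{budget}/\text{length}\}$. The following three kinds of rows use independent randomness.
\begin{itemize}
\item \emph{Checked $u\in V$.} Sample each position of each list independently at the rate of that list. Keep an edge $(u,v)$ only if it was found in whichever of its two lists has the larger rate $\theta$, with ties going to the out-list. A kept edge adds $1/(\theta\dout(u))$ to $\hat P(u,v)$.

\item \emph{The row of $*$, in the local form.} If $b(v)/n\le a(*)$, sample the in-list of $v$ at its rate $\theta$. Each sampled edge $(x,v)$ adds $1/(\theta n\dout(x))$ to $\hat P(*,v)$. For the remaining $v$, simulate $\qout(*)$ single steps from uniform vertices, and let $\hat P(*,v)$ be the fraction that reach $v$.

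\item \emph{Unchecked $u$.} The row is the indicator of the head of one uniformly random out-edge, or zero if there is none. It is generated only when needed.
\end{itemize}
For the first two kinds, we take the average of $K$ independent copies. All checked rows together cost $O(K|q|)$ expected queries and have $O(K|q|)$ nonzero entries in expectation.

\begin{lemma}\label{lem:sample}
We have $\E\hat P=P$. For each pair $x=(u,v)$ with $P(x)>0$, there is a nonnegative matrix $P^{[x]}$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\E[\hat P(x)\hat P(y)]\le P(x)P^{[x]}(y)$ for all pairs $y$;
\item the row sums of $P^{[x]}$ are at most $1+1/K$;
\item $P^{[x]}$ exceeds $P$ only at $x$. The excess is at most $w_1(x)$, and at most $w_1(x)/K$ if $u$ is checked.
\end{enumerate}
\end{lemma}
\begin{proof}
Unbiasedness is immediate, and different rows are independent.

Let $u$ be checked. Different entries of its row have covariance at most zero. In a single copy, $\hat P(x)$ is deterministic if $w_1(x)=0$. Otherwise it is a sum of independent terms in $[0,w_1(x)]$. After averaging, $\Var\,\hat P(x)\le P(x)w_1(x)/K$. So we obtain $P^{[x]}$ from $P$ by adding $w_1(x)/K$ at $x$.

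If $u$ is unchecked, obtain $P^{[x]}$ by replacing row $u$ with the indicator of $v$. Then (a) and (b) are immediate, and (c) follows from~\eqref{eq:complete}.
\end{proof}

For a pattern, draw an independent matrix $\hat P_e$ for each step $e$. Let $\hat R_A$ be the remainder of $A$ with $\hat P_e$ in place of $P$ at each real step. It is an unbiased estimate of $R_A=R_A(P)$.

\subsection{Attacks Control the Variance}

We will merge holes using the following observation. Call a nonnegative matrix a \emph{spike} at $(u,v)$ if it vanishes outside that entry and the entry is at most $w_2(u,v)$. A hole can be viewed as a spike whose entry is its width.

\begin{lemma}\label{lem:merge}
Multiply a spike at $(u,u')$, then $j\ge0$ nonnegative matrices with row sums at most $\sigma$, then a spike at $(v',v)$. The product vanishes outside $(u,v)$, and that entry is at most $\sigma^jw_2(u,v)$.
\end{lemma}
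\begin{proof}
The three parts contribute at most $a(u)$, $\sigma^j$ and $\mathbf 1[b(v)>0]$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $N=(3(K+1)^2)^c$. Let $q$ be complete, and suppose all attacks of higher level than $A$ have gain at most $z\ge0$. Then
\[
\Var\big[w_q(A)\hat R_A\big]\le N\,g_q(A)\,z.
\]
If $A$ has level $0$, the same bound holds for the estimator of a refinement.
\end{lemma}
\begin{proof}
Write $P(\phi)=\prod_{e\text{ real}}P(\phi(e))$. By independence of the steps and Lemma~\ref{lem:sample}(a),
\begin{equation}\label{eq:second}
\E\hat R_A^2\le\sum_{\phi:P(\phi)>0}F_H(\phi)P(\phi)\ \sum_\psi F_H(\psi)\prod_{e\text{ real}}P^{[\phi(e)]}(\psi(e)).
\end{equation}
Fix $\phi$. Split $P^{[\phi(e)]}=M_e+C_e$, where $M_e$ is the entrywise minimum of $P^{[\phi(e)]}$ and $P$. Then $C_e$ is a spike at $\phi(e)$ with entry at most $w_1(\phi(e))$. Expand the inner sum as $\sum_J\Sigma_J$, where $J$ is the set of steps that use $C_e$. We have $\Sigma_\emptyset\le R_A$. We claim that
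\begin{equation}\label{eq:excess}
w_q(A)\sum_{J\ne\emptyset}\Sigma_J\le Nz.
\end{equation}

In the global form, add the steps of $J$ to $A$ as holes labeled by $\phi$. This is an attack of higher level. All vertices are checked, so $w_q(A)\Sigma_J\le K^{-|J|}z$. The sum over $J$ is at most $(1+1/K)^kz\le3^cz$.

In the local form, define the \emph{hull} of a leg as the smallest subpath containing its hole, if any, and its steps in $J$. There are at most $(K+1)^{2c}$ ways to choose the hulls. Fix one that arises from a nonempty $J$. The nonempty hulls, with ends labeled by $\phi$, are the holes of an attack $A'$ of higher level.

Sum $w_q(A)\Sigma_J$ over all $J$ with these hulls, viewing each hole of $A$ as a spike. Outside the hulls, use $M_e\le P$. The inner nodes of a hull are unmarked, so summing over their labels multiplies the matrices along the hull. If the hull is the old hole or a single step of $J$, the result is at most its width in $A'$. Otherwise the product begins and ends with a spike. Each factor in between is the old hole or, after summing over $J$, a matrix $M_e+C_e$. By Lemmas~\ref{lem:sample}(b) and~\ref{lem:merge}, the result is at most $(1+1/K)^K<3$ times the width in $A'$. The whole group therefore contributes at most $3^cg_q(A')\le3^cz$. This proves~\eqref{eq:excess}.

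Substituting into~\eqref{eq:second} gives $w_q(A)^2\,\E\hat R_A^2\le g_q(A)^2+Ng_q(A)z$. For a refinement, the terms with $J=\emptyset$ sum to at most the square of its mean. In all other terms we bound its payoff by $F_H$.
\end{proof}

We cannot afford to compute every $\hat R_A$, because a hole may end at any of the $n$ vertices. Call $A$ \emph{anchored} if no real step leaves a node that ends a hole and has an unchecked label. Attacks of level $0$ and attacks in the global form are always anchored. The next lemma says that anchored attacks are cheap to evaluate and that the others can be ignored.

\begin{lemma}\label{lem:anchor}
Let $q$ be complete.
\begin{enumerate}[label=(\alph*)]
\item One sample of $\hat R_A$ for all anchored attacks on a pattern, simultaneously, costs $O(k^2K|q|)$ expected queries.
\item If $A$ is not anchored and all attacks of higher level have gain at most $z\ge0$, then $g_q(A)\le z$.
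\end{enumerate}
\end{lemma}
\begin{proof}
(a) Process the steps from the roots downward. At each step, generate all checked rows. Also generate the row of each unchecked vertex that is the head of a nonzero entry generated at the preceding step. An unchecked row has at most one nonzero entry, so each step generates $O(kK|q|)$ entries in expectation. In an anchored attack, every maximal chain of real steps begins at a root or at the end of a hole, and hence at a checked label. So all nonzero terms of $\hat R_A$ use only generated rows.

(b) Let the real step $e$ leave the end of a hole with unchecked label $v$. Split $R_A$ according to the label $v'$ of the other end of $e$. This gives $g_q(A)=\sum_{v'}P(v,v')h(v')$, where $h(v')$ is the gain with $e$ replaced by the matrix having a single $1$ at $(v,v')$. If $P(v,v')>0$, then by~\eqref{eq:complete} this matrix is a short hole of width $1$. If the leg of $e$ already has a hole, merge the two by Lemma~\ref{lem:merge} with $\sigma=1$. Thus $h(v')$ is zero or at most the gain of an attack of higher level, and so $h(v')\le z$.
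\end{proof}

\subsection{Our Algorithm}

The algorithm runs in phases $T=1,2,4,\dots$. Phase $T$ makes one attempt for each power of two $B\le T$ and each form with $|S|\le B$, using $\Lambda=T/B$. The algorithm returns the first estimate that is accepted.

\medskip\noindent\textbf{Attempt$(B,\Lambda)$.}
\begin{enumerate}
\item Set $\qout=1$ on $S$, all other budgets to $0$, and $z=0$.
\item For $j=k,k-1,\dots,1$:
\begin{enumerate}[label=(\alph*)]
\item Complete $q$. Let $\mathcal A_j$ be the set of attacks of level $j$ that are now anchored. If it is empty, go to the next $j$.
\item For all $A\in\mathcal A_j$, compute $\tilde R_A$ as a median of means. Each mean uses $64N$ fresh samples of $\hat R_A$.
\item Repeat $B$ times: choose $A\in\mathcal A_j$ maximizing $w_q(A)\tilde R_A$ under the current $q$. For each of its holes $(u,v)$, add $1$ to $\qout(u)$ and to $\qin(v)$.
\item Set $z\leftarrow\max\{z,\ \frac43\max_{A\in\mathcal A_j}w_q(A)\tilde R_A\}$.
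\end{enumerate}
\item Complete $q$. Compute $\tilde Z$ as a median of means. Each mean uses $\lceil64N\Lambda/\eps^2\rceil$ fresh samples of $\sum_{A\text{ of level }0}\hat R_A$, with the patterns sampled independently. Compute $\tilde Z'$ in the same way.
\item Accept if $z\le4\Lambda\tilde Z$.
\end{enumerate}
Each median is taken over $\Theta(k\log(nT))$ means, with a sufficiently large constant.

\subsection{Analysis}

Call an attempt \emph{accurate} if all its estimates satisfy
\begin{align}
w_q(A)\,|\tilde R_A-R_A|&\le\tfrac14\sqrt{g_q(A)\,z},\label{eq:acc}\\
\max\{|\tilde Z-Z|,\ |\tilde Z'-Z'|\}&\le\tfrac\eps4\sqrt{Zz/\Lambda},\label{eq:accZ}
\end{align}
with $q$ and $z$ as they are when the estimate is made. Inequality~\eqref{eq:acc} then stays true as $q$ grows, even though the growth depends on the samples. Indeed, if $w_q(A)$ is multiplied by $s\le1$, the left side is multiplied by $s$ and the right side by $\sqrt s$.

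\subsubsection{Goodness}

\begin{lemma}\label{lem:good}
With probability at least $1-1/(10T^2)$, all attempts in phase $T$ are accurate. If an accurate attempt accepts, both of its final estimates have error at most $\eps Z$.
\end{lemma}
\begin{proof}
Suppose~\eqref{eq:acc} has held so far. We show by induction that, after iteration $j$, all attacks of level at least $j$ have gain at most $z$. Let $z_0$ be the value of $z$ before the iteration. Gains never increase, so attacks of higher level still have gain at most $z_0$. So do attacks of level $j$ outside $\mathcal A_j$, by Lemma~\ref{lem:anchor}(b). If $A\in\mathcal A_j$ ends with $g_q(A)>z_0$, then~\eqref{eq:acc} gives $w_q(A)\tilde R_A\ge\frac34g_q(A)$. The update in 2(d) then ensures $g_q(A)\le z$.

Hence Lemma~\ref{lem:var} applies to every estimate up to the first failure. By Chebyshev's inequality, each mean violates its bound with probability at most $1/4$. There are at most $4^k(n+1)^{2k}$ attacks per attempt and $O(\log 2T)$ attempts. A Chernoff bound for the medians and a union bound prove the first claim.

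If $z>8\Lambda Z$, then~\eqref{eq:accZ} gives $\tilde Z\le(\frac18+\frac1{4\sqrt8})z/\Lambda<z/(4\Lambda)$, and the attempt rejects. So acceptance implies $z\le8\Lambda Z$. The errors are then at most $\frac{\sqrt8}4\eps Z\le\eps Z$.
\end{proof}

\subsubsection{Instance-optimality}

\begin{lemma}\label{lem:stop}
Let $q^*$ be a plan with $|q^*|<B$ and $\risk(q^*)\le\Lambda Z$. Then an accurate attempt with parameters $B,\Lambda$ in the form of $q^*$ accepts.
\end{lemma}
\begin{proof}
Put $y=\Lambda Z$. We show that $z\le2y$ throughout. Suppose this holds before iteration $j$.

Consider the sum, over all budgets, of $\min\{q,q^*\}$. It is a nondecreasing integer between $0$ and $|q^*|<B$. So one of the $B$ repetitions in 2(c) leaves it unchanged. Let $A$ be the attack chosen in that repetition. At that moment $q\ge q^*$ on every budget that affects $w_q(A)$, so $g_q(A)\le g_{q^*}(A)\le y$. By~\eqref{eq:acc},
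\[
w_q(A)\tilde R_A\le y+\tfrac14\sqrt{2y^2}\le\tfrac32y.
\]
This was the maximum over $\mathcal A_j$, and the maximum never increases. Hence $z\le2y$ after 2(d). In particular, the error does not compound across levels.

Finally,~\eqref{eq:accZ} gives $\tilde Z\ge Z/2$, so $z\le2\Lambda Z\le4\Lambda\tilde Z$.
\end{proof}

\subsubsection{Proving Theorems~\ref{thm:upper} and~\ref{thm:main}}

By Lemma~\ref{lem:good}, the probability of a wrong answer is at most $\sum_T1/(10T^2)<1/3$.

In an attempt, the repetitions in 2(c) add at most $2k^2B$ to $|q|$. All completions together add at most $\sum_v\qin(v)$. So $|q|=O(k^2B)$, whether or not the attempt is accurate. Maintaining the widths takes one degree query per list with positive budget. By Lemma~\ref{lem:anchor}(a), phase $T$ costs $(2K)^{O(c)}\eps^{-2}T\log^2(nT)$ expected queries.

Let $q^*$ attain~\eqref{eq:T}, and let $B$ be the power of two in $(|q^*|,2|q^*|]$. For every $T\ge2T^*$, Lemma~\ref{lem:stop} applies with $\Lambda=T/B$. The algorithm passes such a phase with probability at most $1/(10T^2)$. Its expected cost is therefore dominated by the phases with $T\le4T^*$. Since $T^*\le n+m$, Theorem~\ref{thm:upper} follows. Combining it with Theorem~\ref{thm:lower} gives Theorem~\ref{thm:main}.\qed

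\medskip
We end this section with an application of refinements. For a constant $\gamma\in(0,1)$, the SimRank of $x$ and $y$ is $\mathrm{sim}(x,y)=\E[\gamma^\tau]$. Here $\tau$ is the first meeting time of independent walks from $x$ and $y$ in the reversed graph.

\begin{corollary}\label{cor:simrank}
On every multigraph, $\delta+\mathrm{sim}(x,y)$ can be estimated within a factor $1\pm\eps$ with probability at least $2/3$. The expected number of queries is within a factor $\eps^{-2}\,\mathrm{polylog}((n+m)/\eps\delta)$ of that of any good algorithm for this quantity.
\end{corollary}
\begin{proof}
Reverse the graph, and take $K=O(\log(2/\eps\delta))$ with $\gamma^K\le\eps\delta$. Let
\[
Z=\delta+\sum_{\ell\le K}\gamma^\ell\sum_vP^\ell(x,v)P^\ell(y,v).
\]
Let $Z'$ be the refinement that keeps $\delta$ and counts only first meetings. Then $Z'\le Z\le Z'/(1-\gamma)$ and $Z'\le\delta+\mathrm{sim}(x,y)\le(1+\eps)Z'$. A good algorithm for $\delta+\mathrm{sim}(x,y)$ is thus good for $Z$, with a larger constant $\rho$. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}, and rescale $\eps$ by a constant.
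\end{proof}

\section{An Instance-Smart Algorithm for Simple Graphs}\label{sec:smart}

If all inputs are simple, finding one edge from $s$ to $t$ proves that there is no second one. This known obstacle for shortest paths~\cite{HHRTT,TW} also applies to walks of fixed length.

\begin{theorem}
Let $Z=P(s,t)$. For every algorithm that is good on simple graphs and every large even $n$, there is a simple graph with $O(n)$ edges and $\OPT_{\rm simple}=O(1)$ on which the algorithm makes $\Omega(n)$ expected queries.
\end{theorem}
\begin{proof}
Write $n=2h+2$. Let $G_0$ have edges $(s,x_i)$ and $(y_i,t)$ for $i\le h$, with loops at $t$ and at each $x_i$. Obtain $G_{ij}$ by replacing $(s,x_i),(y_j,t)$ with $(s,t),(y_j,x_i)$, in the same list positions. Then $Z(G_0)=0$ and $Z(G_{ij})=1/h$.

An instance-smart algorithm for $G_{ij}$ tests whether the $i$-th out-neighbor of $s$ is $t$. If so, it returns $1/\dout(s)$. Otherwise it reads the whole list.

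Suppose a good algorithm makes at most $h/1000$ expected queries on every $G_{ij}$. Choose $i$ and $j$ uniformly. With probability at least $2/3-1/50$, it returns a positive value on $G_{ij}$ within $h/20$ queries. Its first $h/20$ queries on $G_0$ read a changed position with probability at most $1/20$. So it returns a positive value on $G_0$ with probability greater than $1/3$, a contradiction.
\end{proof}

\section{Extension to Sparse Simple Graphs}\label{sec:simple}

Discounted walks avoid this obstacle because they tolerate short detours. We keep the algorithm and prove a second lower bound. In this section, $O(\cdot)$ hides factors that depend on $c$, $\alpha$ and $\rho$.

Let $K=\lceil\ln(c/\eps\delta)/\alpha\rceil$. Let $Z$ be~\eqref{eq:Y} with each walk restricted to at most $K$ steps, and with $\delta$ placed in the term $\ell=0$. The discarded mass is at most $c(1-\alpha)^K\le\eps\delta$, so $Z\le Y\le(1+\eps)Z$. After rescaling $\eps$, Theorem~\ref{thm:simple} follows from Theorem~\ref{thm:upper} and the next bound, in which $T^*$ refers to $Z$ and $\OPT_{\rm simple}$ refers to $Y$.

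\begin{theorem}\label{thm:lower2}
For every simple graph $G$, we have $T^*=O(d^{2c+3}K^2)\cdot\OPT_{\rm simple}(G)$.
\end{theorem}

\subsection{A Technical Lemma}

For a substochastic matrix $M$, let $\pi_M=\sum_\ell\alpha(1-\alpha)^\ell M^\ell$. The Markov property at the first visit to $u$ gives
\begin{equation}\label{eq:triangle}
\pi_M(x,y)\ge\pi_M(x,u)\,\pi_M(u,y).
\end{equation}
The following lemma is a variant of the loop arguments in~\cite{TW}.

\begin{lemma}\label{lem:loop}
Multiplying one row of $M$ by $\beta\in(0,1]$ leaves every entry of $\pi_M$ at least $\alpha\beta$ times as large.
\end{lemma}
\begin{proof}
Let $u$ be the row. A walk that leaves $u$ at least once arises uniquely from a walk that leaves $u$ exactly once, by inserting a closed walk just before that departure. The closed walks at $u$ have total discounted weight at most $1/\alpha$. So walks that leave $u$ at most once carry at least an $\alpha$ fraction of each entry, and each of them loses at most the factor $\beta$.
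\end{proof}

\subsection{Constructing $G^+$}

Define $Q$ and $p$ as in Section~\ref{sec:equiv}, for an algorithm that is good for $Y$ on simple graphs. Lemma~\ref{lem:equiv} holds for $Y$ whenever $G^+$ is simple. Put $\kappa=750ckd$. If $\kappa Q>n$, then $T^*\le n+m\le2d\kappa Q$ and we are done.

Assume $\kappa Q\le n$, and use the local form. Let $\Omega$ be the set of vertices $x$ with $x\in S$, $p(x)>1/\kappa$, or $\dout(x)\ge n/(\kappa Q)$. Fund both lists of each $x\in\Omega$, and add a further $\lceil\kappa Q\dout(x)/n\rceil$ to $\qout(x)$. Set $\qout(*)=\kappa Q$. Then $|\Omega|=O(d\kappa Q)$ and $|q|=O(d\kappa^2Q)$.

Fix an attack $A$ of positive level and positive gain. For a hole $(u,v)$, put $r=\lceil a(u)\max\{1,\dout(u)\}\rceil$, reading $\dout(*)$ as $n$. Our plan ensures $r\le2n/(\kappa Q)$. We give the hole a set $W$ of $r$ spare vertices and one more spare vertex $h$, and create routes $u\to W\to h\to v$. To \emph{split} an edge $(x,y)$ is to replace it by $(x,s),(s,y)$ for a new spare vertex $s$.

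The set $W$ is obtained as follows.
\begin{itemize}
\item If $u=*$, take any $r$ spare vertices.
\item If $u\in V\setminus\Omega$, take any $r$ spare vertices and insert the missing edges from $u$ to them.
\item If $u\in\Omega$ and $\dout(u)>n/4$, choose $W$ among the out-neighbors of $u$.
\item Otherwise, split $r$ out-edges of $u$, and let $W$ be the splitting vertices.
\end{itemize}
The vertex $h$ is obtained similarly. If $v\notin\Omega$, take any spare vertex and insert $(h,v)$ if it is missing. If $v\in\Omega$ and $\din(v)>n/4$, choose $h$ among the in-neighbors of $v$. Otherwise split one in-edge of $v$ with $h$. Finally, insert all missing edges from $W$ to $h$.

\paragraph{Choosing the edges.}
We first choose the set $X$ of edges to split, one at a time. Each is uniform among the unchosen edges $(x,y)$ of its list $L$ with $\dout(x)\le n/4$ and $\din(y)\le n/4$. The list is funded and not exhausted, so $|L|\ge\kappa$. Since $G$ is simple, at most $4d$ of its edges fail the degree condition, and at most $2c|L|/\kappa+c$ were chosen earlier. So at least half of $L$ is always available.

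There are at most $2c$ requests for edges, each for at most a fraction $2/(\kappa(1+p(L)))$ of its list. Hence each edge is in $X$ with probability at most $8c/\kappa$, and $\E[p(X)]\le8c/\kappa$.

\paragraph{Choosing the spare vertices.}
We then choose the at most $3cn/(\kappa Q)$ spare vertices, one at a time. Each is uniform among the vertices that meet the following conditions.
\begin{itemize}
\item Its in-degree plus out-degree in $G$ is at most $16d$. This excludes at most $n/8$ vertices.
\item It is not a label of $A$, an end of an edge in $X$, or an earlier spare vertex. This excludes at most $11cn/(\kappa Q)\le n/16$ vertices.
\item It is a neighbor of $u$ or $v$ where the construction requires this. A vertex $s$ that splits $(x,y)$ has $(x,s),(s,y)\notin E$. In each case, at least $n/4$ vertices qualify.
\end{itemize}
There are always at least $n/16$ candidates, so each vertex is spare with probability at most $48c/(\kappa Q)$.

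The resulting graph $G^+$ is simple. Let $U$ consist of the spare vertices and the labels in $V\setminus\Omega$. Only edges of $X$ were deleted, and all vertices outside $U$ keep both degrees. Moreover, $\E[p(U)+p(X)]\le(96c+2c+8c)/\kappa=106c/\kappa$.

\subsection{Proving Theorem~\ref{thm:lower2}}

Obtain $P^\circ$ from $P$ by zeroing the entries of edges that lie in $X$ or have a spare tail. Let its row $*$ be the average of its other rows. Fix any monomial with at most $k$ edges. With probability at least $1-(318c+56ck)/\kappa>1/2$, it keeps its value in $P^\circ$ and $p(U)+p(X)<1/3$. So we can fix an outcome with
\[
p(U)+p(X)<1/3\qquad\text{and}\qquad R_A(P^\circ)\ge R_A(P)/2.
\]

Write $\pi^\circ$ and $\pi^+$ for the discounted matrices of $P^\circ$ and $P^+$. We have $P^+\ge P^\circ$, except in the row of $*$ and the rows of unchecked first labels. In these at most $c+1$ rows, $P^+\ge P^\circ/(c+1)$. Applying Lemma~\ref{lem:loop} to each of them gives $\pi^\circ\le O(1)\,\pi^+$ entrywise.

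Every spare vertex has out-degree at most $18d$ in $G^+$. The routes built for a hole $(u,v)$ therefore give
\[
\pi^+(u,v)\ge\frac{\alpha(1-\alpha)^3\,a(u)}{(c+1)(18d)^2}.
\]

Now compare $w_q(A)R_A(P^\circ)$ with $Y(G^+)$ one walk at a time, for fixed endpoints $v_1,\dots,v_c$. A walk without a hole contributes at most $\pi^\circ(o_i,v_i)\le O(1)\,\pi^+(o_i,v_i)$. Suppose walk $i$ has a hole $(u,v)$, with $j$ real steps before it and $j'$ after it. The width is at most $a(u)$, so the walk contributes at most
\begin{align*}
\alpha(1-\alpha)^{\ell_i}(P^\circ)^j(o_i,u)\,a(u)\,(P^\circ)^{j'}(v,v_i)
&\le\alpha^{-1}\pi^\circ(o_i,u)\,a(u)\,\pi^\circ(v,v_i)\\
&\le O(d^2)\,\pi^+(o_i,u)\,\pi^+(u,v)\,\pi^+(v,v_i)\\
&\le O(d^2)\,\pi^+(o_i,v_i),
\end{align*}
where the last line uses~\eqref{eq:triangle}. Multiply over the walks and sum against $f$. With Lemma~\ref{lem:equiv}, we get
\[
g_q(A)\le2w_q(A)R_A(P^\circ)\le O(d^{2c})\,Y(G^+)\le O(d^{2c})\,Y(G)\le O(d^{2c})\,Z(G).
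\]
Thus $\risk(q)=O(d^{2c})Z(G)$. Since $|q|=O(d\kappa^2Q)=O(d^3K^2Q)$, Theorem~\ref{thm:lower2} follows, and with it Theorem~\ref{thm:simple}.\qed

\end{document}
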